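# The Price of Dropouts in Locally Private Federated Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated recommender system (FedRS) should reach the global optimum of matrix factorization, keep each client's ratings locally private, and tolerate clients that go offline. This paper studies how many clients these goals require together. Let there be $m$ items and a privacy budget $\varepsilon$. Each client is contacted once and drops out with probability at most $\alpha$, and the target accuracy is fixed. If the dropout probability depends only on the client's ratings, $\tilde\Theta(m^2/\varepsilon^2)$ clients are necessary and sufficient. If it can also depend on what the server broadcasts, the answer is $\tilde\Theta((m^2+\alpha^2m^3)/\varepsilon^2)$. If it can depend on the upload, there is a threshold near $\alpha=\varepsilon/m$: below it $\tilde O(m^2/\varepsilon^2)$ clients suffice, and above it $\exp(\Omega(\alpha m/\varepsilon))$ are needed. The upper bounds come from one polynomial-time method, DRec, which allows arbitrary bounded ratings and arbitrary patterns of missing entries. The lower bounds hold for every protocol in this model, even on noisy rank-one data.

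## 1 Introduction

Recommender systems based on matrix factorization (MF) represent users and items by vectors and predict ratings by inner products. In a FedRS, ratings and user vectors stay on the clients, and a server learns the item matrix from their uploads [2]. Uploads can reveal ratings [3], so clients randomize them to obtain local differential privacy (LDP) [4].

Liu et al. [1] ask for a FedRS that is globally optimal, robust to lost clients, private, and cheap in communication. Each goal meets an obstacle. **1) Global optimality**: they argue that their regularized objective is strongly convex. That objective is unchanged when all parameters change sign, so convexity would make the all-zero model optimal. **2) Robustness**: their argument uses the law of large numbers, which needs absence to be unrelated to the data. **3) Privacy**: the user-level guarantees for private MF in [5, 6] use a trusted aggregator. The near-optimal one [6] also needs an incoherent low-rank matrix and uniform sampling. **4) Communication**: the usual convex relaxation has $m^2$ variables, far more than an item matrix.

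We show that the cost of meeting these goals is governed by what the dropouts may depend on.

| Dropout probability may depend on | Number of clients |
|---|---|
| the ratings (*static*) | $\tilde\Theta(m^2/\varepsilon^2)$ |
| also the broadcasts (*reactive*) | $\tilde\Theta\big((m^2+\alpha^2m^3)/\varepsilon^2\big)$ |
| also the upload (*message-aware*) | $\tilde\Theta(m^2/\varepsilon^2)$ if $\alpha\le\varepsilon/(m\,\mathrm{polylog})$; always at least $e^{\Omega(\alpha m/\varepsilon)}$ |

The middle row is the main result. Reactive dropouts move any bounded average by only $O(\alpha)$, and they move the optimal loss by at most $\alpha$. Nevertheless, a small constant rate multiplies the required population by nearly $m$. Our contributions are:

- We prove the lower bound $\tilde\Omega(\alpha^2m^3/\varepsilon^2)$ against all adaptive protocols. The dropout rule in the proof runs a private learner of its own and cancels what the server has learned.
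- We give DRec, which attains all the upper bounds without assuming low rank, incoherence, a spectral gap or random sampling. Its core is a private power method that tolerates both localized eigenvectors and adaptive bias.
- We locate the threshold for message-aware dropouts. We also show that no convex surrogate with bounded gradients on item matrices can replace the MF objective.

## 2 Preliminary

### 2.1 Recommender Systems

A client's *record* is $x=(\Omega,r)$, where $\emptyset\ne\Omega\subseteq[m]$ and $r\in[-1,1]^\Omega$. Put $h=h(x)=\mathbf 1_\Omega/|\Omega|$. Records are drawn independently from an arbitrary unknown population $\mathcal D$. An *item matrix* $V$ has $m$ rows $v_j$ with $\|v_j\|\le1$. Each client fits her own user vector, which gives the objective
$$
\ell_x(V)=\min_u\Big\{\sum_{j\in\Omega}h_j(r_j-\langle u,v_j\rangle)^2+\lambda\|u\|^2\Big\}\in[0,1],\qquad L(V)=\mathbb E\,\ell_x(V).\tag{1}
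$$
Let $L^*$ be the minimum of $L$ over item matrices with any number of columns. It is attained, since $L$ is a continuous function of $VV^\top$.

### 2.2 Federated Learning with Local Privacy

A *protocol* contacts at most $n$ clients, each once. Using its coins and everything received so far, the server announces a randomizer $Q$ to the next client, who uploads $y\sim Q(\cdot\mid x)$. Each randomizer must be $\varepsilon$-LDP, meaning $Q(\cdot\mid x)\le e^\varepsilon Q(\cdot\mid x')$ for all $x,x'$. This protects both the ratings and the set of rated items. Computation and message length are unrestricted.

### 2.3 Federated Recommender Systems with Dropouts

Upload $i$ arrives with probability $s_i\in[1-\alpha,1]$. Otherwise the server sees the symbol $\bot$.

**Definition 1.** A dropout rule is

- *static* if $s_i=s(x_i)$ for one fixed function $s$;
- *reactive* if $s_i=s_i(x_i)$, where the function $s_i$ is chosen from the past, the current randomizer and the rule's own coins;
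- *message-aware* if $s_i=s_i(x_i,y_i)$, with the function chosen in the same way.

A protocol is *$\gamma$-accurate* against a class of rules if its output satisfies $\mathbb E L(\hat V)\le L^*+\gamma$ for every population and every rule in the class.

Throughout, $\lambda\in(0,1]$ and $\gamma\in(0,\lambda/100]$ are fixed, $m\ge m_0(\lambda,\gamma)$, and $\varepsilon\in(0,1]$. The letters $c,C$ denote positive absolute constants. A tilde hides polynomial factors in $1/\lambda$, $1/\gamma$ and $\log(m/\varepsilon)$.

For a matrix $Z$, we write $\|Z\|$, $\|Z\|_F$ and $\|Z\|_q$ for the operator, Frobenius and Schatten norms. Its $j$th row is $Z_j$. The matrix $Z^J$ keeps the rows in $J$ and sets the others to zero.

## 3 Methodology

We first formulate the optimization problem and describe DRec. We then state the robustness, privacy and convergence results. All proofs are in the Appendix.

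### 3.1 Problem Formulation

One might hope to repair the convex formulation of [1] by choosing another loss. The following result limits every such attempt.

**Proposition 1.** *Let $f_x$ be convex losses with gradients of norm at most $L_f$, on a compact convex Euclidean set of diameter $R$. Suppose that, for every population, one fixed map sends every $\gamma'$-minimizer of $\mathbb Ef_x$ to an item matrix with $L\le L^*+\gamma$. Then $L_fR\ge\lambda\gamma'm/300$.*

The set of item matrices has diameter $2\sqrt m$, which is too small. We therefore optimize over Gram matrices, but represent them by random factors.

Let $u$ be the minimizer in (1). Define $g_x(V)\in\mathbb R^m$ by $g_x(V)_j=\frac{\sqrt\lambda}2h_j(r_j-\langle u,v_j\rangle)$ on $\Omega$, and zero elsewhere. Since $\lambda\|u\|^2\le1$, we have $|g_x(V)_j|\le h_j$. Suppose the server has weights with
$$
p_j\ge\mathbb Eh_j+1/m,\qquad \bar p:=\sum_jp_j\le5,\tag{2}
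$$
and let $D=\operatorname{diag}(p)$.

Given $Z\neq0$, put $\bar v_j=\sqrt{\bar p/p_j}\,Z_j/\|Z\|_F$. Let $V(Z)$ have rows $\bar v_j/\max(1,\|\bar v_j\|)$, and let $Y(Z)$ be the diagonal matrix with entries $\mathbf 1[\|\bar v_j\|>1]$. Set
$$
B(Z)=D^{-1/2}\,\mathbb E\big[g_x(V(Z))\,g_x(V(Z))^\top\big]D^{-1/2}-Y(Z).
$$

**Lemma 2.** *We have $\|B(Z)\|\le1$. There is a matrix $X^*\succeq0$ of trace one such that, for all $Z\ne0$,*
$$
L(V(Z))-L^*\le\frac{20}{\lambda^2}\Big\langle B(Z),\,X^*-\frac{ZZ^\top}{\|Z\|_F^2}\Big\rangle .
$$

### 3.2 Methods

Let $\alpha_0=\alpha$ for reactive rules, and $\alpha_0=0$ for the other two classes. For small absolute constants $c_1,c_2$, set
$$
\eta=c_1\lambda^2\gamma,\quad T=\Big\lceil\frac{\log m}\eta\Big\rceil,\quad K=\Big\lceil\frac{2T+1}\eta\Big\rceil,\quad \rho=\frac{c_2\eta}{T\log m},\quad \nu=\frac{\rho^2}{24},\quad d=\Big\lceil K^6+\frac{\alpha_0^2m}{\rho^2}\Big\rceil .
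$$
Take $\sigma=C\varepsilon^{-1}\sqrt{\log(m/\varepsilon)}$, increased slightly so that $N=\sigma^2m^2d/\nu^2$ is an integer. A random matrix is *standard* if its entries are independent $\mathcal N(0,1/d)$.

#### 3.2.1 Private multiplication

**Query$(a)$.** Here $a(x)$ is a matrix with $\|a(x)\|_F\le1$. Each of $N$ new clients uploads $a(x)$ plus independent $\mathcal N(0,\sigma^2)$ entries, with the correction of Section 3.4. The server replaces each missing upload by noise of the same law and returns the average.

We need to multiply by matrices of the form
$$
M=D^{-1/2}\,\mathbb E[H(x)]\,D^{-1/2}+M^\circ,\qquad |H(x)_{lj}|\le h_lh_j,\qquad I\preceq M\preceq3I,\tag{3}
$$
where $M^\circ$ is a public diagonal matrix and each client can compute $H(x)$. With a single clipping level, a few large rows would dictate the noise in all rows. We use one level per item.

**Thr$(w)$.** The input $w\in\mathbb R_+^m$ lists bounds on row norms. For $b=0,1,\dots$, until $2^b\ge\max_jw_j^2/p_j$, query the vector $h\sum_jh_j\mathbf 1[w_j^2/p_j>2^b]$. Return $\tau$, where $\tau_l=2^b$ for the first $b$ whose answer has $l$th entry at most $8\nu p_l$.

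**Mult$(Z,w,\tau)$.** The input satisfies $\|Z_j\|\le w_j$. Query the matrix with rows
$$
a(x)_l=\tau_l^{-1/2}\sum_jH(x)_{lj}\,\mathbf 1[w_j^2/p_j\le\tau_l]\,Z_j/\sqrt{p_j}.
$$
Row $l$ has norm at most $h_l$, so the query is valid. Multiply row $l$ of the answer by $\sqrt{\tau_l/p_l}$, add $M^\circ Z$, and return the result.

#### 3.2.2 DRec

Algorithm 1 approximates $M^TZ_0$, the $T$th power of $M$ applied to a standard matrix. Clipping levels chosen from the current iterate could erase its weak signal, so they come from earlier passes. Rows that exceed their predicted size are multiplied separately.

> **Algorithm 1: Sample$(M)$**
>
> For $t^*=0,\dots,T$, run *pass* $t^*$:
>
> 1. Draw a new standard $m\times d$ matrix $Z_0$.
> 2. For $t=0,\dots,t^*-1$, let $J=\{j:\|(Z_t)_j\|>w_{t,j}\}$, let $w'$ list the row norms of $Z_t^J$, and set
> $$Z_{t+1}=\mathrm{Mult}(Z_t-Z_t^J,w_t,\tau_t)+\mathrm{Mult}(Z_t^J,w',\mathrm{Thr}(w')).$$
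> 3. If $t^*<T$, store $w_{t^*,j}=8\|(Z_{t^*})_j\|$ for all $j$, and $\tau_{t^*}=\mathrm{Thr}(w_{t^*})$.
>
> Return $Z_T$ from the last pass.

> **Algorithm 2: DRec**
>
> 1. Set $p=2\,\mathrm{Query}(h)+\frac2m\mathbf 1$.
> 2. For $k=1,\dots,K$, let $M_k=2I+\frac1K\sum_{i<k}B(Z^{(i)})$ and $Z^{(k)}=\mathrm{Sample}(M_k)$.
> 3. Choose $k$ uniformly, and let $d_0=\lceil\eta^{-2}\rceil$. Multiply $V(Z^{(k)})$ by a $d\times d_0$ matrix of independent $\mathcal N(0,1/d_0)$ entries. Project the rows onto the unit ball and output the result.

The matrix $M_k$ is never formed. It has the form (3), with $H(x)$ equal to $1/K$ times the sum of the client's earlier matrices $g_xg_x^\top$. The server outputs $0$ if some $p_j<1/m$, if a step is undefined, or if more than $CK^4$ queries are needed.

If $\alpha_0>\rho$, then $d\ge m$ and DRec uses a simpler *dense branch*. It queries $g_xg_x^\top$ to estimate each $B(Z^{(k)})$, symmetrizes the estimate and divides it by $1+2\eta$. It builds $M_k$ from these estimates and computes $Z^{(k)}=M_k^TZ_0$ on the server, with a new standard $Z_0$.

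### 3.3 In-depth Analysis of Robustness

**Theorem 3 (Lower bounds).** *Consider a $\gamma$-accurate protocol with $n$ clients.*

*(a) Even without dropouts, $n\ge c\lambda^2m^2/\varepsilon^2$.*

*(b) Against reactive rules with $\alpha\le\lambda/20$,*
$$n\ge\frac{c\,\alpha^2m^3}{\varepsilon^2\log^3(m/\varepsilon)} .$$

*(c) Against message-aware rules, $n\ge c\lambda\exp(c\alpha m/\varepsilon)$.*

In the hard population, items have hidden signs $\theta\in\{\pm1\}^m$ and each client rates two random items. An upload is informative about $\theta_j$ mainly when the question uses what is already known about the other signs. This is how the power method amplifies a weak signal.

Reactive dropouts can make the population look as if its parameter were $\theta-\mu$, for any $\mu$ with $\|\mu\|_\infty\le\alpha/6$. Our rule learns a $\mu$ that removes the correlation between $\theta$ and each new question. Because $\mu$ could itself leak $\theta$, the rule learns it with differential privacy in the coordinates of $\theta$. That privacy also implies that the rule rarely needs an update.

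Having only two ratings is inessential. Replacing each item by $k$ identically rated copies gives $2k$ ratings per client and the same bounds with $m/k$ in place of $m$. Indeed, averaging the vectors of the copies cannot increase the loss.

### 3.4 Privacy Protection

Gaussian noise alone does not give pure LDP. Let $\varphi_a$ be the density of $\mathcal N(a,\sigma^2I)$. A client draws $y\sim\varphi_a$. If $|\log(\varphi_a(y)/\varphi_0(y))|>\varepsilon/2$, she reflects $y$ in the hyperplane $\{\varphi_a=\varphi_0\}$ before uploading it.

For a static rule, we analyze DRec on the sub-probability measure $s\mathcal D$. This changes each value of $L$ by at most $\alpha$, and the upper-bound proofs use only that the total mass is at most one. For message-aware rules, we assume $\alpha\le\alpha_*:=\nu/(8\sigma mK^6)$, which is $\tilde\Theta(\varepsilon/m)$.

**Lemma 4.** *Every upload is $\varepsilon$-LDP. Outside an event of probability $O(\eta)$, every query returns*
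$$
\mathbb E[\bar s(x)a(x)]+\tfrac\nu m(\xi+\xi'),\qquad 1-\alpha_0\le\bar s\le1,\qquad\|\xi'\|_F\le1 .
$$
*Here $\xi$ is standard and independent of everything before the query. No independence is claimed for $\bar s$ or $\xi'$.*

### 3.5 Convergence Results

Since $d\ge K^6$, we may also assume that all entries of each $\xi$ lie in $[-1,1]$. Then step 1 of DRec gives (2). The next lemma holds on these events.

**Lemma 5.** *If $\tau=\mathrm{Thr}(w)$, then*
$$\mathrm{Mult}(Z,w,\tau)=(M-E-F)Z+\Sigma(\xi+\xi').$$
*Given $M$ and $p$, the matrices $E$ and $\Sigma$ depend only on $(w,\tau)$. Moreover $\|E\|\le\rho$, $\|F\|\le\alpha_0$, and $\|\Sigma\|_q\le\rho(1+\|w\|_q)$ for all $q\in[2,\infty]$.*

**Lemma 6.** *Let $\alpha_0\le\rho$. Outside an event of probability $O(\eta)$, each call to* Sample *makes $O(T^3)$ queries and satisfies $\|Z_T-M^TZ_0\|_F\le\eta\|M^T\|_F$, where $Z_0$ is the start of its last pass.*

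**Theorem 7 (DRec).** *DRec is $\varepsilon$-LDP and uses $\tilde O((m^2+\alpha_0^2m^3)/\varepsilon^2)$ clients. It is $\gamma$-accurate against static and reactive rules when $\alpha\le\eta$, and against message-aware rules when $\alpha\le\alpha_*$. Its output has $O(\lambda^{-4}\gamma^{-2})$ latent factors.*

### 3.6 Analysis of Client and Communication Costs

Theorems 3 and 7 together give the table in Section 1.

**Corollary 8.** *Let $\alpha\le c\lambda^2\gamma$. The least number of clients of a $\gamma$-accurate protocol is $\tilde\Theta(m^2/\varepsilon^2)$ against static rules, and $\tilde\Theta((m^2+\alpha^2m^3)/\varepsilon^2)$ against reactive rules. Against message-aware rules, it is $\tilde\Theta(m^2/\varepsilon^2)$ if $\alpha\le\alpha_*$, and superpolynomial in $m$ if $\alpha=\omega(\varepsilon\log m/m)$.*

For fixed $\lambda$ and $\gamma$, DRec takes polynomial time and $O(\log^4m)$ communication rounds. A client uploads at most $md=\tilde O(m+\alpha_0^2m^2)$ numbers. When $\alpha_0\le m^{-1/2}$, this is the size of an item matrix up to logarithms.

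## 4 Related Works

Jain, Thakkar and Thakurta [5] obtain jointly private matrix completion from about $m^{5/4}$ users, each with $\sqrt m$ random ratings. Chien et al. [6] reach $\tilde O(m)$ users for incoherent, uniformly sampled matrices. Krichene et al. [7] handle skewed popularity for convex per-item tasks. These works trust an aggregator and do not consider dropouts. Shin et al. [4] apply LDP to the gradients of MF.

The closest robustness results concern discrete distributions. Cheu, Smith and Ullman [8] show that LDP protocols are vulnerable to manipulated messages, and Acharya, Sun and Zhang [9] give tight rates for estimation and testing under manipulation. Theorem 3(c) adapts the simulation idea of [8] to deletions. Sun, Imola and He [10] study dropout attacks on private histograms. Li, Berrett and Yu [11] find that a fixed contamination of the inputs is compatible with LDP in several estimation problems. Our static bound agrees with that picture, while Theorem 3(b) shows that it fails when the bias can follow the broadcasts. We know of no earlier counterpart of the term $\alpha^2m^3$.

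Several tools are borrowed. The Gram relaxation comes from max-norm factorization [13], and the outer loop is a polynomial version of matrix multiplicative weights with Gaussian sketches [14]. Algorithm 1 builds on the noisy power method [12], whose private analysis depends on coherence. Our dropout rule combines the update scheme of private multiplicative weights [15] with the exponential mechanism [16]. Its analysis uses the principle that privacy prevents overfitting [17]. Proposition 1 is in the spirit of the lower bounds for convex relaxations in [18].

## 5 Conclusion

We determined, up to logarithms, the number of clients needed for globally accurate and locally private federated MF under static and reactive dropouts. We also located the rate at which message-aware dropouts make that number superpolynomial. The results are theoretical and concern protocols that contact each client once. Repeated participation, the best dependence on $\lambda$ and $\gamma$, and a matching upper bound above the message-aware threshold remain open.

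## A Appendix

### A.1 Upper bounds

Put $\Pi=\mathbb E[hh^\top]$ and $P=D^{-1/2}\Pi D^{-1/2}$. By (2), $\sum_j\Pi_{lj}\le p_l$. The Schur test with weights $\sqrt{p_j}$ gives $\|P\|\le1$.

**Proof (Lemma 2).** The matrix $B(Z)$ is a difference of two positive semidefinite contractions, so $\|B(Z)\|\le1$.

Let $V,V'$ be item matrices, let $u$ be optimal for $V$, and put $e=2g_x(V)/\sqrt\lambda$. Optimality gives $\lambda u=V^\top e$. By convexity of the square, the objective in (1) at $(u',V')$ is at least
$$\ell_x(V)+\lambda\|u\|^2-2\langle u',V'^\top e\rangle+\lambda\|u'\|^2 .$$
Minimizing over $u'$ and averaging over $x$ gives
$$
L(V)-L(V')\le\frac4{\lambda^2}\big\langle \mathbb E[g_x(V)g_x(V)^\top],\,V'V'^\top-VV^\top\big\rangle.\tag{4}
$$

Take an optimal $V^*$ with unit rows. This is possible because adding columns cannot increase the loss. Put $X^*=D^{1/2}V^*V^{*\top}D^{1/2}/\bar p$ and $\hat X=ZZ^\top/\|Z\|_F^2$.

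Projecting two vectors of norms $a,b$ onto the unit ball changes their inner product by at most
$$ab-\min(a,1)\min(b,1)\le\tfrac12\big[(a^2-1)_++(b^2-1)_+\big].\tag{5}$$
Hence, with $V=V(Z)$ and $g=g_x(V)$,
$$\langle\mathbb E[gg^\top],\bar V\bar V^\top-VV^\top\rangle\le\sum_jp_j(\|\bar v_j\|^2-1)_+=\bar p\,\langle Y(Z),\hat X-X^*\rangle .$$
Inserting this into (4) gives $0\le L(V)-L^*\le4\bar p\lambda^{-2}\langle B(Z),X^*-\hat X\rangle$. Finally, $\bar p\le5$. ∎

**Proof (Lemma 4).** The reflection exchanges $\varphi_a$ and $\varphi_0$ and preserves the region where it is applied. The upload therefore has density $\varphi_0$ on that region and $\varphi_a$ elsewhere. This density is within a factor $e^{\pm\varepsilon/2}$ of $\varphi_0$, which proves privacy. A reflection has probability at most $2e^{-\varepsilon^2\sigma^2/32}$. By a union bound we may analyze the process without reflections.

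Under a static or reactive rule, absence is independent of the client's noise. Each of the $N$ slots thus contains fresh Gaussian noise, and the average noise is $\frac\nu m\xi$. The remaining part is $\mathbb E[\bar sa]$, with $\bar s=\frac1N\sum_is_i$, plus a martingale average of mean square at most $1/N\le K^{-6}(\nu/m)^2$. In the static case, $\bar s=s$ is absorbed into the measure.

Under a message-aware rule, compare with the answer that would result if nothing were lost. Slot $i$ differs by $\mathbf 1[\text{lost}](\zeta_i'-\zeta_i-a(x_i))$, where $\zeta_i$ and $\zeta'_i$ are the client's and the server's noise. The probability of loss is at most $\alpha$ at every value of $\zeta_i$. So this difference has conditional mean of norm at most $\alpha(1+\sigma)$, and conditional mean square at most $3\alpha\sigma^2md$. In units of $\nu/m$, the average of the conditional means has norm at most $1/4$. In the same units, the martingale part has mean square at most $3\alpha m\le K^{-6}$.

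In all cases, Chebyshev's inequality gives $\|\xi'\|_F\le1$ except with probability $CK^{-6}$. There are at most $CK^4$ queries. ∎

**Proof (Lemma 5).** Let $t_{l,b}=p_l^{-1}\sum_j\Pi_{lj}\mathbf 1[w_j^2/p_j>2^b]$. The corresponding answer, divided by $p_l$, lies in $[t_{l,b}/2-2\nu,\;t_{l,b}+2\nu]$. Thus the last $b$ always qualifies, and the chosen $b$ has $t_{l,b}\le20\nu\le\rho^2$. If the chosen $b$ is positive, then $t_{l,b-1}>6\nu=\rho^2/4$. Markov's inequality now gives
$$\tau_l\le1+\frac8{\rho^2}\sum_j\frac{\Pi_{lj}w_j^2}{p_lp_j}.$$

Set $E_{lj}=(M-M^\circ)_{lj}\mathbf 1[w_j^2/p_j>\tau_l]$. Then $\sum_j|E_{lj}|\sqrt{p_j}\le\rho^2\sqrt{p_l}$ and $\sum_l|E_{lj}|\sqrt{p_l}\le\sqrt{p_j}$. The Schur test gives $\|E\|\le\rho$. The bias $F$ caused by $1-\bar s$ satisfies $|F_{lj}|\le\alpha_0P_{lj}$, so $\|F\|\le\alpha_0$.

The matrix $\Sigma$ is diagonal, with
$$\Sigma_{ll}^2=\frac{\nu^2\tau_l}{m^2p_l}\le\frac{\nu^2}m+\rho^2\sum_j\frac{\Pi_{lj}}{m^2p_l^2p_j}\,w_j^2 .$$
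Each coefficient in the sum is at most $\min(\Pi_{lj}/p_l,\Pi_{lj}/p_j)$. The coefficient matrix therefore has row and column sums at most one, and contracts every $\ell_{q/2}$ norm. Hence $\|\Sigma\|_q^2\le\nu^2+\rho^2\|w\|_q^2$. ∎

Before proving Lemma 6, we need a bound that holds for all sets of rows at once.

**Lemma 9.** *Let $A$ be a fixed matrix with $m$ rows, let $G$ be standard with $d$ columns, and put $W=AG$. With probability at least $1-Cme^{-cd}$:*

*(i) $\frac12\|A_j\|\le\|W_j\|\le2\|A_j\|$ for all $j$;*

*(ii) $\|W^J\|_q\le C\|A\|_q+C\sqrt{\log m}\;d^{1/q-1/2}\|A^J\|_F$ for all $J\subseteq[m]$ and $q\in[2,\infty]$.*

*Proof.* Part (i) is a $\chi^2$ tail bound. For (ii), write $A=A'+A''$, where $A'$ keeps the $d$ largest singular values. A standard $d\times d$ matrix has norm at most $3$ with probability $1-e^{-cd}$, so $\|A'G\|_q\le3\|A\|_q$. Also $\|A''\|\le d^{-1/q}\|A\|_q$ and $\|A''_j\|\le\|A_j\|$.

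Define the seminorm
$$\mathsf N(z)=\|A''\|\|z\|+\sqrt{\log(2m)/d}\,\sum_j|z_j|\|A_j\| .$$
The set $\mathcal K=\{A''^\top z:\mathsf N(z)\le1\}$ has radius at most $1$. Its Gaussian width is at most $\sqrt{2d}$, since the largest absolute value of $m$ centered Gaussians of variance at most one has mean at most $\sqrt{2\log(2m)}$.

The Gaussian Chevet inequality [20] states that
$$\mathbb E\sup_{y\in\mathcal K}\|G^\top y\|\le\operatorname{radius}(\mathcal K)+\operatorname{width}(\mathcal K)/\sqrt d .$$
By Gaussian concentration, the supremum is at most $4$ with probability $1-e^{-d/2}$. Applying this to unit vectors $z$ supported on $J$ gives
$$\|(A''G)^J\|\le4\|A''\|+4\sqrt{\log(2m)/d}\,\|A^J\|_F .$$
This matrix has rank at most $d$, so its Schatten norm is at most $d^{1/q}$ times its operator norm. ∎

**Proof (Lemma 6).** Let $\Lambda=\|M\|_{2T}$ and $q_t=2T/t$, with $q_0=\infty$. Define $|Z|_t=\|Z\|_{q_t}/\Lambda^t$. Hölder's inequality and $\|I\|_{2T}\le\Lambda$ give
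$$|MZ|_{t+1}\le|Z|_t,\qquad|Z|_{t+1}\le|Z|_t,\qquad|M^t|_t=1.\tag{6}$$
We use two standard facts for $q\ge2$. The $\ell_q$ norm of the row norms of $Z$ is at most $\|Z\|_q$. If $Z$ has rank at most $k$, then $\|Z\|_F\le k^{1/2-1/q}\|Z\|_q$.

Let $E_t,\Sigma_t$ be the matrices of Lemma 5 for the stored pair $(w_t,\tau_t)$. Within a pass, let $\xi_t$ be the Gaussian noise of the first multiplication in step $t$. Define
$$W_0=Z_0,\qquad W_{t+1}=(M-E_t)W_t+\Sigma_t\xi_t,\qquad\Delta_t=Z_t-W_t .$$
Then $W_t=A_tG_t$, where $G_t$ stacks $Z_0,\xi_0,\dots,\xi_{t-1}$, and
$$A_0=I,\qquad A_{t+1}=[(M-E_t)A_t,\ \Sigma_t].$$
The matrix $A_t$ is the same in every pass that reaches $Z_t$, and it is fixed before that pass starts. So Lemma 9 applies to each $W_t$. It also applies to the noise of each second multiplication, and to $(A_T-[M^T,0])G_T$. All these applications succeed except with probability $o(1)$.

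We prove, by induction in the order of execution, that
$$|A_t-[M^t,0]|_t\le43\rho t,\qquad|\Delta_t|_t\le C\rho t\log m.\tag{7}$$
For small $c_2$, both bounds are at most $\eta/4$. The inductive step uses only their consequences $|A_t|_t\le2$ and $|\Delta_t|_t\le1$ to estimate the increments. Write $q=q_t$, and mark the quantities of pass $t$ with a tilde.

*Stored levels.* By Lemma 9(i), $w_{t,j}\le16\|(A_t)_j\|+8\|(\tilde\Delta_t)_j\|$. Thus $\|w_t\|_q\le40\Lambda^t$ and $|\Sigma_t|_t\le41\rho$. Since $|E_tA_t|_t\le2\rho$, (6) gives the first bound in (7) at time $t+1$.

*Exceptional rows.* Suppose row $j$ of both $\Delta_t$ and $\tilde\Delta_t$ has norm at most $\|(A_t)_j\|/8$. Then $\|(Z_t)_j\|\le3\|(A_t)_j\|\le w_{t,j}$, so $j\notin J$. Therefore
$$\|A_t^J\|_F\le8\big(\|\Delta_t\|_F+\|\tilde\Delta_t\|_F\big)\le16\,d^{1/2-1/q}\Lambda^t .$$
Lemma 9(ii) gives $|Z_t^J|_t\le C\sqrt{\log m}$, however $J$ depends on the randomness.

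*The second multiplication.* By Lemma 5, its noise matrix $\Sigma'$ satisfies
$$\|\Sigma'\|_q\le\rho(1+\|Z_t^J\|_q),\qquad \|\Sigma'\|_F\le\rho\, d^{1/2-1/q}(1+\|Z_t^J\|_q).$$
By Lemma 9(ii) and $\alpha_0\le\rho$, this multiplication returns $MZ_t^J+\mathrm{err}$ with $|\mathrm{err}|_t\le C\rho\log m$.

*Dropout bias.* Lemma 9(ii) with $J=[m]$ gives $|Z_t|_t\le C\sqrt{\log m}\,(1+\sqrt{m/d})$. The choice of $d$ ensures $\alpha_0(1+\sqrt{m/d})\le2\rho$. Hence $|F(Z_t-Z_t^J)|_t\le C\rho\sqrt{\log m}$. This step is the source of the term $\alpha^2m^3$.

Now
$$\Delta_{t+1}=M\Delta_t-E_t\Delta_t+E_tZ_t^J-F(Z_t-Z_t^J)+\Sigma_t\xi_t'+\mathrm{err}.$$
By (6), $|\Delta_{t+1}|_{t+1}\le|\Delta_t|_t+C\rho\log m$, which completes the induction.

At $t=T$ we have $q_T=2$ and $\Lambda^T=\|M^T\|_F$. Also
$$Z_T-M^TZ_0=\Delta_T+(A_T-[M^T,0])G_T,$$
so the error bound follows from (7) and Lemma 9(i). Every input to Thr has $w_j^2/p_j\le Cm^29^T\log m$. Each call to Thr therefore makes $O(T)$ queries, and the query limit is never reached. ∎

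**Proof (Theorem 7).** Privacy follows from Lemma 4, and the number of clients is at most $CK^4N$. For accuracy, first let $\alpha_0\le\rho$. Write $B_k=B(Z^{(k)})$, $X_k=M_k^{2T}/\operatorname{tr}M_k^{2T}$ and $q=2T+1$. Note that $m^{1/q}\le1+\eta$ and $q/K\le\eta$.

*Regret.* Since $\|B_k\|_q\le\|M_k\|_q$, expanding the power and applying Hölder's inequality gives
$$\operatorname{tr}M_{k+1}^q\le(1+q^2/K^2)\operatorname{tr}M_k^q+(q/K)\operatorname{tr}(M_k^{q-1}B_k).$$
Take $q$th roots, using $(1+z)^{1/q}\le1+z/q$. We have $\|M_k\|_q\le6$ and $1\le(\|M_k\|_{q-1}/\|M_k\|_q)^{q-1}\le m^{1/q}$. It follows that
$$\|M_{k+1}\|_q\le\|M_k\|_q+(\langle B_k,X_k\rangle+7\eta)/K .$$
Also $\|M_1\|_q\le2+2\eta$ and $\|M_{K+1}\|_q\ge\langle M_{K+1},X^*\rangle$. Summing gives
$$\frac1K\sum_k\langle B_k,X^*-X_k\rangle\le9\eta.\tag{8}$$

*Sampling.* Let $S=M_k^TZ_0/\|M_k^T\|_F$. Entry $(j,l)$ of $SS^\top-X_k$ has mean absolute value at most $\sqrt{2(X_k)_{jj}(X_k)_{ll}/d}$. Since $\|P+I\|\le2$,
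$$\mathbb E\sum_{j,l}(P+I)_{jl}\,|(SS^\top-X_k)_{jl}|\le3/\sqrt d .$$
Except with probability $O(\eta)$, this sum is at most $\eta$ for every $k$. On that event $|\|S\|_F^2-1|\le\eta$. Also $|\langle B_k,SS^\top-X_k\rangle|\le\eta$, because $|B_k|\le P+I$ entrywise.

By Lemma 6, $\hat Z=Z^{(k)}/\|Z^{(k)}\|_F$ is within $3\eta$ of $S$ in Frobenius norm. So $|\langle B_k,\hat Z\hat Z^\top-X_k\rangle|\le10\eta$. Lemma 2 and (8) bound the average excess loss by $O(\eta/\lambda^2)$.

*Dense branch.* Here $d\ge m$, so $\|\xi\|\le3$ with high probability. By Lemma 4, the estimate of $B_k$ has operator error at most $\alpha+4\nu\le2\eta$. After rescaling, it has norm at most one and error at most $4\eta$. Inequality (8) applies to these estimates, and the same conclusion follows.

*Compression.* By (5), step 3 changes each entry of $VV^\top$ by at most $3/\sqrt{d_0}$ in mean absolute value. By (4) and $\sum_{j,l}\Pi_{jl}\le1$, this costs $O(\eta/\lambda^2)$. Failure events and static reweighting cost $O(\eta)$. The total is at most $\gamma$ for small $c_1$. ∎

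### A.2 Lower bounds

For $z\in[-\frac54,\frac54]^m$, let $\mathcal D_z$ choose a uniform pair $\Omega=\{j,l\}$ and then ratings $r\in\{\pm1\}^\Omega$ with probability
$$\tfrac14\big(1+\tfrac12r_jr_lz_jz_l\big).$$
Write $L_z$ for its loss. Let $\theta$ be uniform on $\{\pm1\}^m$, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped. The population $\mathcal D_\theta$ is a rank-one sign matrix observed with independent sign noise.

Let $\mathbb P_\theta$ be the law of the server's view, including its coins, under $\mathcal D_\theta$ and a dropout rule that may depend on $\theta$. Put $\delta=\max_j\mathbb E_\theta\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$.

**Lemma 10.** *The expected excess loss, averaged over $\theta$, is at least $\lambda/72-\delta/4$. In particular, a $\gamma$-accurate protocol has $\delta\ge\lambda/70$.*

*Proof.* For two ratings, $\ell_x(V)=\lambda r^\top((VV^\top)_{\Omega\Omega}+2\lambda I)^{-1}r$. Put $a=1+2\lambda$. A positive definite $2\times2$ matrix $S$ satisfies $\operatorname{tr}S^{-1}\ge4/\operatorname{tr}S$, so $L_0(V)\ge2\lambda/a$ for every $V$. The choice $VV^\top=\frac34I+\frac14\theta\theta^\top$ gives
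$$L_\theta^*\le2\lambda\,\frac{a-1/8}{a^2-1/16}\le\frac{2\lambda}a-\frac\lambda{72}.$$
Finally, $L_\theta(V)-L_0(V)$ is the average over pairs of $c_{jl}(V)\theta_j\theta_l$, with $|c_{jl}|\le1/4$. Pairing $\theta$ with $\theta^j$ shows that $|\mathbb E\,c_{jl}(\hat V)\theta_j\theta_l|\le\delta/4$. ∎

**Proof (Proposition 1).** Let $w_0$ minimize $\mathbb E_{\mathcal D_0}f_x$. The gradients at $w_0$ under $\mathcal D_\theta$ and $\mathcal D_0$ differ by the average over pairs of $\theta_j\theta_lb_{jl}$, where $\|b_{jl}\|\le L_f/2$. By orthogonality, this difference has mean norm at most $L_f/m$.

By convexity and Markov's inequality, $w_0$ is a $\gamma'$-minimizer for $\mathcal D_\theta$ except with probability $L_fR/(\gamma'm)$. Its image does not depend on $\theta$, so Lemma 10 gives $\lambda/72\le\gamma+L_fR/(\gamma'm)$. The claim follows from $\gamma\le\lambda/100$. ∎

Next we compute the law of one upload. For a randomizer $Q$, let $Q_0$ be the law of the upload under $\mathcal D_0$, and let $q_y(x)$ be the density of $Q(\cdot\mid x)$ with respect to $Q_0$. Define a symmetric matrix $\phi_y$, with zero diagonal, by
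$$(\phi_y)_{jl}=\frac1{4\varepsilon}\sum_rr_jr_l\,q_y(\{j,l\},r).$$
Privacy gives $q_y\in[e^{-1},e]$ and $\max q_y-\min q_y\le e^\varepsilon-1$. Hence $|(\phi_y)_{jl}|\le1$. Under $\mathcal D_z$, the upload has density
$$f_z(y)=1+\frac{\varepsilon\,z^\top\phi_yz}{2m(m-1)}\in[e^{-1},e].$$
If $z$ and $z'$ differ only in coordinate $j$, and by $2$, then
$$\Big|\log\frac{f_z(y)}{f_{z'}(y)}\Big|\le\frac{11\varepsilon}{m^2}\,|(\phi_yz)_j|\le\frac{22\varepsilon}m.\tag{9}$$

We also use the following fact. A log-likelihood ratio $X$ with $|X|\le1$ has $\mathbb Ee^{-X}=1$, and therefore $\mathbb EX\le\mathbb EX^2$.

**Proof (Theorem 3(a)).** By (9) and the chain rule, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le n(22\varepsilon/m)^2$. Pinsker's inequality and Lemma 10 give the claim. ∎

**Proof (Theorem 3(b)).** Put
$$\beta=\alpha/6,\qquad \kappa=12\log(m/\varepsilon),\qquad U=\lceil16\beta^2m/\kappa^2\rceil .$$
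We may assume $\beta\ge C\kappa/\sqrt m$ for a large $C$, since otherwise part (a) is stronger. Suppose that $n\le c\beta^2m^3/(\varepsilon^2\kappa^3)$ for a small $c$. We construct a reactive rule with $\delta<\lambda/70$.

*Step 1: dropouts can shift the parameter.* If $\|\mu\|_\infty\le\beta$, then $\mathcal D_{\theta-\mu}(x)/\mathcal D_\theta(x)\in[1-3\beta,1+3\beta]$. Hence
$$s(x)=(1-\alpha/2)\,\frac{\mathcal D_{\theta-\mu}(x)}{\mathcal D_\theta(x)}\in[1-\alpha,1].\tag{10}$$
With this choice, the server sees $\bot$ with probability exactly $\alpha/2$. Otherwise it sees an upload with density $f_{\theta-\mu}$.

*Step 2: the rule.* Start with $\mu=0$. When a randomizer is announced, let $\omega$ be the law of $\psi=\pm(\phi_y)_j\in[-1,1]^m$, where $y\sim Q_0$ and the row $j$ and the sign are uniform. The rule repeats the following *trial*. It computes
$$\Gamma=\int e^{\langle\psi,\theta-\mu\rangle/\sqrt m}\,d\omega(\psi),\qquad\pi=\frac\Gamma{e^\kappa+\Gamma}.$$

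- With probability $1-\pi$, it *proceeds*: it serves the client using (10).
- With probability $\pi$, it *updates*. It draws $\psi$ with density $e^{\langle\psi,\theta-\mu\rangle/\sqrt m}/\Gamma$ with respect to $\omega$. It replaces $\mu$ by the projection of $\mu+\beta\psi/\sqrt U$ onto $[-\beta,\beta]^m$, and starts a new trial.

After $U$ updates the rule is *exhausted* and keeps $\mu$ fixed. The *log* consists of the server's view and the outcomes of all trials, stopped at exhaustion. The current $\mu$ and $\omega$ are functions of the log.

There are at most $n+U\le2(m/\varepsilon)^3$ trials. For each $\theta$, the following hold together with probability at least $1-m^{-2}$.

- (G1) Every update has $\langle\psi,\theta-\mu\rangle\ge\kappa\sqrt m/2$. A trial violates this with probability at most $e^{-\kappa/2}$.
- (G2) Every trial that proceeds has $\Gamma\le e^{2\kappa}$. A trial violates this with probability at most $e^{-\kappa}$.
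- (G3) The sum of $\pi$ over all trials is at most $2U+2\kappa$. This fails with probability at most $e^{-\kappa}$, because $\exp(\frac12\sum\pi-\#\text{updates})$ is a supermartingale.

*Step 3: the log is differentially private in $\theta$.* Fix $\theta$ and $j$. The log-likelihood ratio of the log, under $\theta$ against $\theta^j$, is a sum of increments $X$. There is one increment for each trial and one for each client. We bound their conditional second moments under $\theta$.

Flipping $\theta_j$ changes each weight $e^{\langle\psi,\theta-\mu\rangle/\sqrt m}$ by a factor within $e^{\pm2/\sqrt m}$. So a trial has $|X|\le4/\sqrt m$ if it updates, and $|X|\le C\pi/\sqrt m$ if it proceeds. Its conditional second moment is at most $C\pi/m$.

For a client, put $z=\theta-\mu$. If $\Gamma\le e^{2\kappa}$, then
$$\mathbb E_{y\sim Q_0}\cosh\big((\phi_yz)_j/\sqrt m\big)\le me^{2\kappa}.$$
The function $t\mapsto\cosh\sqrt t$ is convex, so $\mathbb E_{Q_0}(\phi_yz)_j^2\le9\kappa^2m$. By (9) and $f_z\le e$, the conditional second moment is at most $C\varepsilon^2\kappa^2/m^3$. The outcome $\bot$ contributes nothing.

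On (G2) and (G3), the conditional second moments therefore sum to at most
$$C\Big(\frac{\beta^2}{\kappa^2}+\frac\kappa m+\frac{n\varepsilon^2\kappa^2}{m^3}\Big)\le\frac{\beta^2}{2\kappa}.$$

Let $t=\kappa/(2\beta)\ge1$. Every increment has $t|X|\le1$, so conditionally $\mathbb Ee^{tX}\le\exp(2t^2\mathbb EX^2)$. The resulting supermartingale shows that
$$\Pr\Big[\sum X>\beta\Big]\le m^{-2}+e^{-\kappa/4}\le\zeta:=2m^{-2}.$$
Thus every $[0,1]$-valued function $\Phi$ of the log satisfies
$$\mathbb E[\Phi\mid\theta]\le e^\beta\,\mathbb E[\Phi\mid\theta^j]+\zeta\qquad\text{for all }\theta,j.$$
Apply this to positive and negative parts, and average over $\theta$. For every $[-1,1]$-valued $\Phi$, we obtain
$$\mathbb E[\theta_j\Phi]\le\beta\,\mathbb E|\Phi|+\zeta.\tag{11}$$

*Step 4: the rule is almost never exhausted.* On exhaustion, let $\psi_1,\dots,\psi_U$ be the update vectors, let $\mu_1,\dots,\mu_U$ be the values of $\mu$ just before the updates, and put $\Psi=\sum_u\psi_u$. Without exhaustion, put $\Psi=0$. Applying (11) to each $\Psi_j/U$ gives
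$$\mathbb E\big[\langle\Psi,\theta\rangle-\beta\|\Psi\|_1\big]\le mU\zeta.\tag{12}$$

The updates are projected online gradient ascent with step $\beta/\sqrt U$. Telescoping $\|\mu_u-\mu^*\|^2$ for $\mu^*=\beta\operatorname{sign}(\Psi)$ gives the usual regret bound [19]:
$$\sum_u\langle\psi_u,\mu_u\rangle\ge\beta\|\Psi\|_1-\beta m\sqrt U .$$
Our choice of $U$ gives $\beta m\sqrt U\le U\kappa\sqrt m/4$. So exhaustion together with (G1) implies
$$\langle\Psi,\theta\rangle-\beta\|\Psi\|_1\ge U\kappa\sqrt m/4 .$$
The left side is always at least $-2mU$, and it is zero without exhaustion. Comparing with (12),
$$\Pr[\text{exhaustion}]\le\zeta\,(1+12\sqrt m/\kappa)=o(1).$$

Without exhaustion, the log contains the server's entire view. By Step 3, the logs under $\theta$ and $\theta^j$ are within $\beta+\zeta$ in total variation. Hence $\delta\le\beta+o(1)\le\lambda/120+o(1)$, which contradicts Lemma 10. ∎

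**Proof (Theorem 3(c)).** Call $y$ *typical* if $|f_\theta(y)-1|\le\alpha/2$. Deliver a typical upload with probability $(1-\alpha/2)/f_\theta(y)$, which lies in $[1-\alpha,1]$. Deliver all other uploads.

Compare this with a null process that returns $\bot$ with probability $\alpha/2$ and otherwise draws $y\sim Q_0$. The null process does not depend on $\theta$. The two one-step laws agree on typical $y$, so their total variation distance is at most $3Q_0(y\text{ is not typical})$.

For fixed $Q$ and $y$, the function $f_\theta(y)-1$ is a polynomial of degree two in $\theta$, with $L^2$ norm at most $\varepsilon/m$. Such a polynomial exceeds $t$ times its $L^2$ norm in absolute value with probability at most $Ce^{-ct}$ [21]. So $y$ is typical except with probability $Ce^{-c\alpha m/\varepsilon}$ over $\theta$.

Couple the two processes until they first differ, and sum the one-step bounds along the null process. Averaging over $\theta$ gives $\delta\le Cne^{-c\alpha m/\varepsilon}$. Lemma 10 completes the proof. ∎

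## References

[1] L. Liu, W. Wang, X. Zhao, Z. Zhang, et al. Efficient and robust regularized federated recommendation. CIKM 2024. arXiv:2411.01540.

[2] M. Ammad-ud-din et al. Federated collaborative filtering for privacy-preserving personalized recommendation system. arXiv:1901.09888.

[3] D. Chai, L. Wang, K. Chen, Q. Yang. Secure federated matrix factorization. arXiv:1906.05108.

[4] H. Shin, S. Kim, J. Shin, X. Xiao. Privacy enhanced matrix factorization for recommendation with local differential privacy. IEEE TKDE, 2018.

[5] P. Jain, O. Thakkar, A. Thakurta. Differentially private matrix completion revisited. ICML 2018.

[6] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, L. Zhang. Private alternating least squares: practical private matrix completion with tighter rates. ICML 2021.

[7] W. Krichene, P. Jain, S. Song, M. Sundararajan, A. Thakurta, L. Zhang. Multi-task differential privacy under distribution skew. arXiv:2302.07975.

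[8] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.

[9] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. ICML 2021.

[10] H. Sun, J. Imola, X. He. Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks. arXiv:2611.24623.

[11] M. Li, T. Berrett, Y. Yu. On robustness and local differential privacy. Annals of Statistics, 2023.

[12] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS 2014.

[13] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NeurIPS 2004.

[14] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.

[15] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

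[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[18] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[20] R. Vershynin. *High-Dimensional Probability*, Section 8.7. Cambridge University Press, 2018.

[21] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.
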